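\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}

\title{The largest generalized proximal distance on a convex set, with an application to BEPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which convex sets carry a generalized proximal distance with all the properties used to solve bilevel equilibrium problems, and how large such a distance can be. We show that every closed convex set with nonempty interior carries one. For each induced distance and each constant $\gamma\in(0,1)$ in the three-point inequality there is a largest one. It is given by a convex control problem, and we compute its exact growth at exposed faces. The value $\gamma=1$ is possible only for locally polyhedral sets, and for all of them. As an application, we extend the logarithmic-quadratic distance to every such convex set and obtain an interior proximal method whose whole sequence converges, even to a point of a curved boundary.
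\end{abstract}

\section{Introduction}

An organization that reallocates tasks pays a cost to change. If it must never exhaust a resource, this cost should become prohibitive near the frontier of the feasible set. If it is to settle into a routine, the cost should also obey the axioms that make proximal dynamics converge. Bento, Cruz Neto, Lopes, Soares and Soubeyran in~\cite{B} model costs to change by generalized proximal distances, but they keep the feasible allocations in the interior of the domain of the distance. We ask whether the two requirements are compatible for an arbitrary convex frontier, and how much resistance to change they allow.

In mathematical terms, let $K\subset\R^n$ be closed and convex, and let $f,h:K\times K\to\R$ be monotone bifunctions. The problem treated in~\cite{B} is
\begin{equation}\label{BEP}
\mathbf{(BEP)}\qquad \mbox{find } \bar x\in S(f,K)\ \mbox{ with }\ h(\bar x,w)\ge0\quad\forall w\in S(f,K),
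\end{equation}
where $S(f,K)=\{x\in K: f(x,w)\ge0\ \forall w\in K\}$. Moudafi in~\cite{M} and Chbani and Riahi in~\cite{CR} solved it by Euclidean proximal steps. The method of~\cite{B} uses a proximal distance $d$ on a set $S$ and an induced distance $D$, in the sense of Auslender and Teboulle~\cite{AT} and Burachik and Dutta~\cite{BD}. The pair $(d,D)$ must satisfy seven axioms, the main one being a three-point inequality with a constant $\gamma>0$.

The standard examples satisfying all the axioms live on polyhedra. They include the logarithmic-quadratic distance of Auslender, Teboulle and Ben-Tiba~\cite{ATB} and the double regularizations of Silva and Eckstein~\cite{SE}. Distances on particular curved cones are built in~\cite{AT,LP}, and Kaplan and Tichatschke in~\cite{KT} treat some nonpolyhedral sets by modifying the axioms. Pauwels in~\cite{P} found an obstruction: a continuous Legendre function on a compact convex set can be a Bregman function only if the set is a polytope. Moreover, Alvarez, Correa and Marechal in~\cite{ACM} proved that regular induced distances are Bregman distances. These two results might suggest that the framework is confined to polyhedra.

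We prove that it is not. Let $S$ be any closed convex set with nonempty interior, let $0<\gamma<1$, and let $D$ be the Bregman distance of any kernel in the sense of Section~2, for instance $\frac12\|x-y\|^2$. Then
\[
d_\gamma(x,y)=D(x,y)+(1-\gamma)\inf\Big\{\int D(c(t),y)\,dt:\ c \mbox{ goes from } y \mbox{ to } x,\ \ c+\dot c\in S\Big\}
\]
satisfies all the axioms together with $D$, and it is the largest function that does (Theorem~\ref{main}). Its rate of growth at an exposed face is the $D$-distance to that face, multiplied by $1-\gamma$ (Theorem~\ref{rate}). The polyhedral obstruction appears exactly at $\gamma=1$ (Theorem~\ref{one}). For the Euclidean $D$, the distance $d_\gamma$ is jointly convex, and it protects all the linear constraints of $S$ at once, with constants independent of $S$ and $n$. We have no closed form for $d_\gamma$ in general, so we also give a smaller smooth distance, which is explicit on balls and on the semidefinite cone. We know of no earlier construction valid on all convex sets.

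The paper is arranged as follows. Section~2 contains the definitions and the control problem. In Section~3 we rewrite the axioms as a Hamilton--Jacobi inequality. Section~4 contains the main results. In Section~5 we apply them to problem~\eqref{BEP} and return to the organization.

\section{Costs to change and generalized proximal distances}

Throughout, $S\subset\R^n$ is closed and convex, and $\Omega=\operatorname{int}S$ is nonempty. The support function of a set $C$ is $\sigma_C$. A \emph{slack} is an affine function $\ell$ with $\|\nabla\ell\|=1$ and $\ell\ge0$ on $S$.

\subsection{Proximal pairs}

We use the definitions of~\cite{B}.

\begin{definition}
A function $d:\R^n\times\Omega\to[0,\infty]$ is a proximal distance on $S$ if, for each $y\in\Omega$, the function $d(\cdot,y)$ is proper, lsc, convex and $C^1$ on $\Omega$, its domain lies in $S$, and the domain of its subdifferential is $\Omega$.
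\end{definition}

\begin{definition}
Let $d$ be a proximal distance on $S$, let $D:S\times\Omega\to[0,\infty]$ be finite on $\Omega\times\Omega$, and let $\gamma>0$. We say that $D$ is induced by $d$ with constant $\gamma$, and write $(d,D)\in\mathcal F_\gamma(S)$, if for all $x,y\in\Omega$ and $z\in S$:
\begin{description}
\item[(H1)] $D(x,\cdot)$ is continuous on $\Omega$;
\item[(H2)] $D(x,x)=0$;
\item[(H3)] $D(z,\cdot)$ has bounded sublevel sets;
\item[(H4)] $\langle z-x,\nabla_1d(x,y)\rangle+D(z,x)+\gamma D(x,y)\le D(z,y)$;
\item[(H5)] $D(z,y^k)\to0$ whenever $y^k\in\Omega$ and $y^k\to z$;
\item[(H6)] $D(z,w)+D(w,y)\le D(z,y)$ for $w=\alpha z+(1-\alpha)y$, $0<\alpha<1$;
\item[(H7)] $\liminf D(x^k,y^k)>0$ whenever $\{x^k\},\{y^k\}\subset\Omega$ have distinct limits.
\end{description}
\end{definition}

{\it Remark 2.1.} By (H5), $D(z,y)$ is finite for some $y$, and then for all $y$ by (H4). Taking $x=y$ in (H4) gives $\nabla_1d(y,y)=0$. We may therefore subtract $d(y,y)$, and we always assume $d(y,y)=0$. Taking $z=x\ne y$ and using (H7) gives $\gamma\le1$.

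\begin{definition}
A kernel on $S$ is a convex lsc function $\psi:S\to\R$, strictly convex and $C^1$ on $\Omega$, whose Bregman distance
\[
D_\psi(z,y)=\psi(z)-\psi(y)-\langle\nabla\psi(y),z-y\rangle
\]
satisfies {\rm(H3)}, {\rm(H5)} and {\rm(H7)}. We put $\psi=\infty$ outside $S$.
\end{definition}

The gradient of a kernel need not blow up at the boundary. In particular, $\frac12\|\cdot\|^2$ is a kernel on every $S$.

\subsection{A model of capability formation}

Suppose that the capabilities $c(t)$ of an organization adjust to the action $z(t)\in S$ that it practises by the law $\dot c=z-c$, the usual law of habit formation~\cite{RH}. While it adjusts, the organization bears the discomfort $D(c(t),y)$ of being away from its old routine $y$.

\begin{definition}
A Lipschitz curve $c$ is admissible if $c+\dot c\in S$ almost everywhere. A transition from $y\in\Omega$ to $x$ is an admissible curve on $(-\infty,0]$ with $c(0)=x$ and $c(t)=y$ for all sufficiently negative $t$. Given a kernel $\psi$ and $D=D_\psi$, we set
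\begin{equation}\label{V}
V(x,y)=\inf\Big\{\int_{-\infty}^0D(c(t),y)\,dt:\ c\mbox{ is a transition from $y$ to $x$}\Big\},
\end{equation}
with $\inf\emptyset=\infty$.
\end{definition}

Since $(e^tc)'=e^t(c+\dot c)$, every admissible curve satisfies
\begin{equation}\label{flow}
c(t)\in e^{s-t}c(s)+(1-e^{s-t})S,\qquad s\le t.
\end{equation}
Hence an admissible curve that starts in $\Omega$ stays there. For such a curve, concatenation gives
\begin{equation}\label{dp}
V(c(t),y)\le V(c(s),y)+\int_s^tD(c(r),y)\,dr .
\end{equation}

\section{The standard assumptions as a Hamilton--Jacobi inequality}

Under regularity assumptions, the next lemma is due to Alvarez et al.~\cite{ACM}. We include a proof because we need it under the axioms alone, and up to the boundary.

\begin{lemma}\label{rigid}
If $(d,D)\in\mathcal F_\gamma(S)$, then $D=D_\psi$ for some kernel $\psi$.
\end{lemma}
\begin{proof}
Write $g=\nabla_1d$. Applying (H4) to $(x,y)$ and to $(y,x)$, we get, for $z\in S$,
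\[
0\le D(z,y)-D(z,x)-\langle z-x,g(x,y)\rangle\le A_x(z),
\]
where $A_x(z)=-\langle z-y,g(y,x)\rangle-\langle z-x,g(x,y)\rangle$. Fix $y$ and a ball $\bar B(y,r)\subset S$. The affine function $A_x$ is nonnegative on this ball, so
\[
A_x(z)\le(1+\|z-y\|/r)A_x(y).
\]
Also $A_x(y)=\langle x-y,g(x,y)\rangle=o(\|x-y\|)$ as $x\to y$, because $g(\cdot,y)$ is continuous and vanishes at $y$.

Take finitely many $z_i\in S$ and $\alpha_i\in\R$ with $\sum\alpha_i=0$ and $\sum\alpha_iz_i=0$. The estimates above show that $\sum\alpha_iD(z_i,\cdot)$ has derivative zero at every point of $\Omega$. It is therefore constant. Thus, with $\psi=D(\cdot,y_0)$ for a fixed $y_0\in\Omega$, each function $D(\cdot,y)-\psi$ is affine on $S$. By (H2),
\[
D(z,y)=\psi(z)-\psi(y)-\langle p(y),z-y\rangle
\]
for some vector $p(y)$, which is continuous in $y$ by (H1).

Since $D\ge0$ and (H5) holds, $\psi$ is the supremum on $S$ of the affine functions $\psi(y)+\langle p(y),\cdot-y\rangle$. So it is convex and lsc. The inequalities $0\le D(x,y)\le\langle p(x)-p(y),x-y\rangle$ give $p=\nabla\psi$, and (H7) gives strict convexity on $\Omega$.
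\end{proof}

\begin{proposition}\label{hjprop}
Let $d$ be a proximal distance, $\psi$ a kernel and $D=D_\psi$. Then $(d,D)\in\mathcal F_\gamma(S)$ if and only if, for each $y\in\Omega$, the function $u=d(\cdot,y)-D(\cdot,y)$ satisfies
\begin{equation}\label{HJ}
\sigma_{S-x}(\nabla u(x))\le(1-\gamma)D(x,y),\qquad x\in\Omega .
\end{equation}
\end{proposition}
\begin{proof}
We have the three-point identity
\[
D(z,y)-D(z,x)-D(x,y)=\langle\nabla\psi(x)-\nabla\psi(y),z-x\rangle .
\]
It turns (H4) into \eqref{HJ}. With $x=w$ it also gives (H6), because $z-w$ is a positive multiple of $w-y$. The other axioms hold for every kernel.
\end{proof}

{\it Remark 3.1.} Inequality \eqref{HJ} says that $\nabla u(x)$ is an approximate normal to $S$ at $x$, with a relative error of the kind used by Solodov and Svaiter in~\cite{SS}. In dimension one it is a pair of bounds on a derivative. Such bounds, with the logarithmic-quadratic distance as an extreme case, appear in~\cite{SE}.

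\section{The largest proximal distance as regularization}

\subsection{Existence and maximality}

Fix a kernel $\psi$ and $y\in\Omega$, and write $D=D_\psi$, $L=D(\cdot,y)$ and $V=V(\cdot,y)$. The closed convex function $L$ vanishes only at $y$, so its sublevel sets are compact.

It is classical that a value function is the largest subsolution of its Hamilton--Jacobi equation; see Lions~\cite{Li}. What has to be shown here is that $V$ is a convex $C^1$ barrier, although $S$ may be nonsmooth and unbounded and the infimum in \eqref{V} may not be attained.

\begin{lemma}\label{basic}
The following assertions hold.
\begin{description}
\item[(i)] For every slack $\ell$ and $x\in\Omega$,
\begin{equation}\label{lower}
V(x)\ge\int_{\ell(x)}^\infty m_\ell(s)\,\frac{ds}{s},\qquad m_\ell(s):=\inf\{L(w):\ell(w)\le s\}.
\end{equation}
\item[(ii)] $V$ is convex and lsc, its domain is $\Omega$, and $V(y)=0$.
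\item[(iii)] $\sigma_{S-x}(p)\le L(x)$ for all $x\in\Omega$ and $p\in\partial V(x)$.
\end{description}
\end{lemma}
\begin{proof}
(i) By \eqref{flow}, a transition to $x$ satisfies
\begin{equation}\label{slack}
\ell(c(-t))\le e^t\ell(x),\qquad t\ge0 .
\end{equation}
Its cost is thus at least $\int_0^\infty m_\ell(e^t\ell(x))\,dt$, which is the integral in \eqref{lower}.

(ii) Convex combinations of transitions are transitions, so $V$ is convex. Clearly $V(y)=0$, and $V=\infty$ outside $\Omega$. Each $x\in\Omega$ equals $e^{-T}y+(1-e^{-T})z$ for some $T>0$ and $z\in\Omega$. Using the action $z$ during time $T$ shows that $V(x)<\infty$.

Given $\bar x\in\partial S$, choose a slack vanishing at $\bar x$. The function $m_\ell$ is nonincreasing, and positive on $(0,\ell(y))$. By (i), $V(x)\to\infty$ as $x\to\bar x$. Hence $V$ is lsc.

(iii) For $z\in S$, apply \eqref{dp} to $c(t)=x+(1-e^{-t})(z-x)$ and let $t\downarrow0$. This gives $\langle p,z-x\rangle\le L(x)$.
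\end{proof}

The next proof moves a trajectory while keeping its control, as in the usual proofs of semiconcavity~\cite{CS}. The displacement grows like $e^t$ backward in time. We compensate for this by showing that the kinks of $V$ met along the way decay like $e^{-2t}$.

\begin{lemma}\label{smooth}
$V$ is $C^1$ on $\Omega$.
\end{lemma}
\begin{proof}
Fix a unit vector $\xi$ and put $\kappa(w)=V'(w;\xi)+V'(w;-\xi)\ge0$. As $V$ is convex, it suffices to prove that $\kappa(x)=0$ for each $x\in\Omega$.

\emph{Step 1: estimates near $y$.} Let $\bar B(y,r)\subset S$. If $\|w-y\|\le r/4$ and $p\in\partial V(w)$, Lemma~\ref{basic}(iii) gives $\|p\|\le2L(w)/r$. Then $V(w)\le\langle p,w-y\rangle\le L(w)/2$. Choose $a>0$ such that $L\ge a$ outside $\bar B(y,r/4)$. We obtain
\begin{equation}\label{near}
L\ge\min\{a,2V\}\ \mbox{ on }\Omega,\qquad \kappa(w)\le\frac{4L(w)}{r}\ \mbox{ if }L(w)<a .
\end{equation}

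\emph{Step 2: backward decay.} Let $c_j$ be a transition to $x$ of cost at most $V(x)+1/j$, and put
\[
v_j(t)=\int_{-\infty}^{-t}L(c_j)-\frac1j .
\]
By \eqref{dp}, $v_j(t)\le V(c_j(-t))$. Thus $v_j$ is nonincreasing, $v_j(0)\le V(x)$, and $v_j'\le-\min\{a,2v_j\}$. With $t_0=V(x)/a$, it follows that $v_j(t_0)\le a/2$ and
\[
v_j(t)\le\tfrac a2e^{-2(t-t_0)},\qquad t\ge t_0 .
\]
Fix $t\ge t_0$. By the mean value theorem there is $t_j\in[t,t+1]$ such that $w_j=c_j(-t_j)$ satisfies $L(w_j)\le v_j(t)+1/j$. Along a subsequence, $t_j\to\tau$ and $w_j\to w\in\Omega$, and we have
\begin{equation}\label{arc}
L(w)\le\tfrac a2e^{-2(t-t_0)},\qquad V(w_j)+\int_{-t_j}^0L(c_j)\le V(x)+\frac1j .
\end{equation}

\emph{Step 3: the arcs $c_j|_{[-t_j,0]}$ can be kept in one compact subset of $\Omega$.} By \eqref{flow}, they lie in the closed convex set
\[
Z=\{V\le V(x)+1\}\cap\big(x+(e^{t+1}-1)(x-S)\big)\subset\Omega .
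\]
Let $E$ be the lineality space of $S$. The recession cone of $Z$ lies in those of $S$ and $-S$, hence in $E$. By Lemma~\ref{basic}(iii), the subgradients of $V$ are orthogonal to $E$, so $Z+E=Z$. Therefore $Z=Z_0+E$, where $Z_0=Z\cap E^\perp$ is compact.

Choose $R$ larger than $\|x\|$ and all the $\|w_j\|$, and such that $L(z)>\max_{Z_0}L$ for $\|z\|\ge R$. For $z_0\in Z_0$ and a unit vector $\eta\in E$, the convex function $s\mapsto L(z_0+s\eta)$ increases on $[R,\infty)$. Replace the $E$-component of each arc by its projection onto $\bar B(0,R)$. This preserves admissibility and the endpoints, and does not increase the cost. So \eqref{arc} remains true.

\emph{Step 4: perturbation.} For small $s>0$, the curves $\rho\mapsto c_j(\rho)\pm se^{-\rho}\xi$ are admissible on $[-t_j,0]$. They join $w_j\pm se^{t_j}\xi\in\Omega$ to $x\pm s\xi$. By Step~3 and the continuity of $\nabla L$, the sum of their costs is $2\int_{-t_j}^0L(c_j)+o(s)$, uniformly in $j$. Using \eqref{dp} and \eqref{arc}, and letting $j\to\infty$, we get
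\[
V(x+s\xi)+V(x-s\xi)-2V(x)\le V(w+se^\tau\xi)+V(w-se^\tau\xi)-2V(w)+o(s).
\]
Divide by $s$ and let $s\downarrow0$. With \eqref{near} and \eqref{arc}, this gives
\[
\kappa(x)\le e^{t+1}\kappa(w)\le\frac{2a}{r}\,e^{2t_0+1-t}.
\]
Since $t\ge t_0$ is arbitrary, $\kappa(x)=0$.
\end{proof}

\begin{theorem}\label{main}
Let $\psi$ be a kernel on $S$, $D=D_\psi$ and $0<\gamma<1$. Put
\[
d_\gamma=D+(1-\gamma)V .
\]
\begin{description}
\item[(a)] $d_\gamma$ is a proximal distance on $S$, and $(d_\gamma,D)\in\mathcal F_\gamma(S)$.
\item[(b)] If $(d,D)\in\mathcal F_\gamma(S)$, then $d\le d_\gamma$.
\item[(c)] If $D$ is jointly convex on $\Omega\times\Omega$, so is $d_\gamma$.
\item[(d)] If $S$ is compact, $d_\gamma$ is the only proximal distance for which, for each $y$, \eqref{HJ} is an equality on $\Omega$ and $u\to\infty$ at $\partial S$.
\end{description}
\end{theorem}
\begin{proof}
(a) Combine Lemmas~\ref{basic} and~\ref{smooth} with Proposition~\ref{hjprop}.

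(b) Only points $x\in\Omega$ matter. Along a transition from $y$ to $x$ we have $\dot c\in S-c$. So \eqref{HJ} gives $\frac{d}{dt}u(c)\le(1-\gamma)L(c)$. Integrate, use $u(y)=0$, and take the infimum.

(c) A convex combination of transitions from $y_i$ to $x_i$ is a transition between the corresponding convex combinations of the $y_i$ and of the $x_i$.

(d) Suppose that $\sigma_{S-x}(\nabla V(x))<L(x)$ at some $x$. By continuity, this holds with a margin $\eta>0$ on a ball around $x$. Transitions have speed at most $\operatorname{diam}S$, so every transition to $x$ lies in this ball during a fixed interval $[-t_1,0]$. Integrating $\frac{d}{dt}V(c)$ shows that its cost is at least $V(x)+\eta t_1$. This contradicts \eqref{V}, so $d_\gamma$ has the stated properties.

Let $d$ also have them, and put $U=u/(1-\gamma)$. For $0<\alpha<1$ write $x_\alpha=y+\alpha(x-y)$ and $V_\alpha(x)=V(x_\alpha)$. The function $V_\alpha$ is bounded on $S$, and for $z\in S$,
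\[
\langle\nabla V_\alpha(x),z-x\rangle=\langle\nabla V(x_\alpha),z_\alpha-x_\alpha\rangle\le L(x_\alpha)\le\alpha L(x).
\]
Now $U-V_\alpha$ attains its minimum at some $x\in\Omega$. There the two gradients agree, so $L(x)\le\alpha L(x)$ and $x=y$. Hence $U\ge V_\alpha$. Letting $\alpha\uparrow1$ and using (b), we get $U=V$.
\end{proof}

Together with Lemma~\ref{rigid}, this settles the existence question.

\begin{corollary}
For every $S$ and every $\gamma\in(0,1)$, the class $\mathcal F_\gamma(S)$ is nonempty. The induced distances that occur in it are exactly the Bregman distances of the kernels on $S$.
\end{corollary}

By Theorem~\ref{main}(b), the next result gives the strongest barrier that the axioms permit.

\begin{theorem}\label{rate}
Let $F=S\cap\{\ell=0\}$ for a slack $\ell$, and let $\bar x$ belong to the relative interior of $F$. Then, for $y\in\Omega$,
\[
\lim_{\tau\downarrow0}\frac{d_\gamma(\bar x+\tau(y-\bar x),\,y)}{\log(1/\tau)}=(1-\gamma)\min_{w\in F}D(w,y).
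\]
\end{theorem}
\begin{proof}
Put $x_\tau=\bar x+\tau(y-\bar x)$, and let $w$ minimize $L$ on $F$. As $L(x_\tau)$ is bounded, only $V(x_\tau)$ matters. Since $L$ has compact sublevel sets, $m_\ell(s)\to L(w)$ as $s\downarrow0$. Since $\ell(x_\tau)=\tau\ell(y)$, inequality \eqref{lower} gives
\[
\liminf_{\tau\downarrow0}V(x_\tau)/\log(1/\tau)\ge L(w).
\]

For the upper bound, choose $\rho\in(0,1)$ so small that
\[
z_\tau=\bar x+\frac{\rho-\tau}{1-\rho}(\bar x-w)\in F,\qquad0\le\tau\le\rho .
\]
Starting from $y$, use the action $w$ during time $\log(\rho/\tau)$, and then $z_\tau$ during time $\log(1/\rho)$. The endpoint is $\tau y+(\rho-\tau)w+(1-\rho)z_\tau=x_\tau$. The first arc lies in $[y,w]$, where $L\le L(w)$. The second lies in the convex hull of $y,w,z_0$, where $L$ is bounded. Hence $V(x_\tau)\le L(w)\log(1/\tau)+O(1)$.
\end{proof}

\subsection{Logarithmic-quadratic distances on every convex set}

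In this subsection $D(x,y)=\frac12\|x-y\|^2$. For $s,t>0$ put
\[
\beta(s,t)=\frac12\int_s^t(t-r)^2\,\frac{dr}{r}
=\frac12\Big[t^2\log\frac ts+t(s-t)-\frac12(s-t)^2\Big].
\]
The subscript $+$ denotes the positive part.

\begin{proposition}\label{euclid}
\begin{description}
\item[(i)] For every slack $\ell$ and all $x,y\in\Omega$,
\begin{equation}\label{force}
V(x,y)\ge\beta(\ell(x),\ell(y))_+,\qquad
\langle\nabla_1V(x,y),x-y\rangle\ge\frac{(\ell(y)-\ell(x))_+^3}{2\ell(x)} .
\end{equation}
\item[(ii)] If $S=\R^n_+$, then $V(x,y)=\sum_i\beta(x_i,y_i)_+$. In particular, both bounds in \eqref{force} are attained on $\R_+$.
\item[(iii)] Let $S$ be the cone of positive semidefinite matrices, with the Frobenius norm. The formula in {\rm(ii)} holds for commuting $X,Y\in\Omega$, where $x_i,y_i$ are their eigenvalues in a common orthonormal eigenbasis.
\end{description}
\end{proposition}
\begin{proof}
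(i) The first bound follows from \eqref{lower}, since $m_\ell(s)\ge\frac12(\ell(y)-s)_+^2$.

For the second, write a transition from $y$ to $x$ as $C(s)=c(\log s)$, $0<s\le1$. Admissibility means $(sC)'\in S$, and the cost is $\int_0^1L(C)\,ds/s$. Given $0<\tau<1$, put $\tilde s=\tau+(1-\tau)s$ and $q=(1-\tau)s/\tilde s$. Define
\[
\tilde C=y\ \mbox{ on }(0,\tau],\qquad \tilde s\,\tilde C(\tilde s)=\tau y+(1-\tau)sC(s).
\]
This is a transition to $x+\tau(y-x)$. Since $\tilde C(\tilde s)-y=q\,(C(s)-y)$ and $d\tilde s/\tilde s=q\,ds/s$, its cost is $\int_0^1q^3L(C)\,ds/s$. By \eqref{slack}, $L(C(s))\ge\frac12(\ell(y)-\ell(x)/s)_+^2$. Taking the infimum over $C$, we find
\[
V(x)-V(x+\tau(y-x))\ge\frac12\int_0^1(1-q^3)\Big(\ell(y)-\frac{\ell(x)}s\Big)_+^2\frac{ds}s .
\]
As $\tau\downarrow0$, $(1-q^3)/\tau\to3/s$ uniformly on the support of the integrand. The substitution $r=\ell(x)/s$ then gives the second bound.

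(ii) Problem \eqref{V} splits over Cartesian products, so let $S=\R_+$. If $x\le y$, the action $0$ reaches $x$ at cost $\beta(x,y)$, which is optimal by (i). If $x>y$, a constant action $z$ reaches $x$ at a cost that tends to $0$ as $z\to\infty$.

(iii) In the common eigenbasis, the diagonal part of a transition is a transition of no greater cost.
\end{proof}

{\it Remark 4.1.} On $\R_+$ and for $x\le y$ we obtain
\[
d_\gamma(x,y)=\frac\nu2(x-y)^2+\mu\Big(y^2\log\frac yx+xy-y^2\Big),\qquad \nu=\frac{1+\gamma}2,\quad\mu=\frac{1-\gamma}2 .
\]
This is the distance of~\cite{ATB}, and the usual requirement $\nu>\mu>0$ is $0<\gamma<1$.

\medskip
For computation one may give up maximality in exchange for a formula.

\begin{proposition}\label{explicit}
Let $S\ne\R^n$ and $0<\gamma<1$. There is a concave $1$-Lipschitz function $\delta$ on $S$ that is positive and $C^\infty$ on $\Omega$ and vanishes on $\partial S$. For any such $\delta$, the function
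\begin{equation}\label{dd}
d(x,y)=\tfrac12\|x-y\|^2+(1-\gamma)\beta(\delta(x),\delta(y)),\qquad x,y\in\Omega,
\end{equation}
extended by $\infty$, is $\frac12$-strongly convex in $x$, and $(d,D)\in\mathcal F_\gamma(S)$.
\end{proposition}
\begin{proof}
For existence we use Lieberman's regularized distance~\cite{Lb}. The signed distance $b$ to $\partial S$, positive inside, is concave and $1$-Lipschitz. Let $\phi$ be an even mollifier and $G(x,t)=\int b(x+t\xi)\phi(\xi)\,d\xi$. Then $G$ is jointly concave and even in $t$, hence nonincreasing in $t\ge0$. It is smooth for $t>0$. For $x\in S$, let $\delta(x)$ be the unique $t\ge0$ with $G(x,t)=t$. It vanishes exactly on $\partial S$, and it is concave because $\{(x,t):G(x,t)\ge t\ge0\}$ is convex. By the implicit function theorem it is smooth on $\Omega$, with $\|\nabla\delta\|=\|\nabla_xG\|/(1-\partial_tG)\le1$.

Next, $\partial_s\beta=-(t-s)^2/(2s)\le0$ and $\partial_s^2\beta\ge-\frac12$. Hence the Hessian of $\beta(\delta(\cdot),t)$ is at least $-\frac12I$, which gives the strong convexity. The function $d(\cdot,y)$ has minimum $0$ at $y$ and tends to $\infty$ at $\partial S$, so $d$ is a proximal distance. For $z\in S$, concavity gives $\langle\nabla\delta(x),x-z\rangle\le\delta(x)$. Therefore
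\[
\langle\nabla u(x),z-x\rangle=(1-\gamma)\frac{(\delta(x)-\delta(y))^2}{2\delta(x)}\langle\nabla\delta(x),x-z\rangle\le\frac{1-\gamma}2\|x-y\|^2,
\]
which is \eqref{HJ}.
\end{proof}

{\it Remark 4.2.} On the unit ball one can take $\delta(x)=(1-\|x\|^2)/2$. On the semidefinite cone one can take $\delta(X)=1/\operatorname{tr}X^{-1}$. This is a symmetric concave function of the eigenvalues, and its gradient $X^{-2}/(\operatorname{tr}X^{-1})^2$ has norm at most one.

\subsection{The limit case $\gamma=1$}

We call $S$ \emph{locally polyhedral} if its intersection with every cube is a polytope or is empty. For compact $S$ and continuous Legendre kernels, the link between (H5) and polyhedrality is the theorem of Pauwels~\cite{P}. The blow-up along chords used below is his idea.

\begin{theorem}\label{one}
$\mathcal F_1(S)$ is nonempty if and only if $S$ is locally polyhedral. Every pair in $\mathcal F_1(S)$ has the form $(D_\psi,D_\psi)$.
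\end{theorem}
\begin{proof}
Let $(d,D)\in\mathcal F_1(S)$. By Lemma~\ref{rigid}, $D=D_\psi$, and \eqref{HJ} forces $\nabla u=0$. So the closed convex functions $d(\cdot,y)$ and $D_\psi(\cdot,y)$ agree on $\Omega$, hence everywhere. In particular $\partial\psi$ is empty on $\partial S$. By~\cite[Theorem~23.3]{R}, this implies $\psi'(w;w'-w)=-\infty$ for $w\in\partial S$ and $w'\in\Omega$.

Fix $z\in S$. By (H5), there is an open ball $B$ centered at $z$ with $D(z,\cdot)\le1$ on $B\cap\Omega$. Suppose that the ray from $z$ through a point $w'\in B\cap\Omega$, $w'\ne z$, meets $\partial S$ beyond $w'$ at some $w\in B$. As $y\to w$ along $[w',w)$, the values $\psi(y)$ stay bounded and $\langle\nabla\psi(y),y-z\rangle\to\infty$. Then $D(z,y)\to\infty$, a contradiction.

Passing to the closure, every ray from $z$ through another point of $B\cap S$ stays in $S$ as long as it stays in $B$. A cube $Q$ has the same property near each of its points. So each $z\in S\cap Q$ has a neighborhood containing no extreme point of $S\cap Q$ other than $z$. By compactness there are finitely many extreme points, and $S\cap Q$ is a polytope.

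Conversely, let $S$ be locally polyhedral. Its facets $F_i=S\cap\{\ell_i=0\}$ cover $\partial S$, and only finitely many meet each cube $Q_m=[-m,m]^n$. Each $F_i$ misses only finitely many $Q_m$. Choose $a_i>0$ so that $a_i\ell_i\log\ell_i$ and its gradient are bounded by $2^{-i}$ on $S\cap Q_m$ for all those $m$. Put
\[
\psi=\tfrac12\|\cdot\|^2+\sum_ia_i\ell_i\log\ell_i .
\]
On $S\cap Q_m$, this is a finite sum of entropy terms plus a function whose gradient is continuous up to the boundary. So $D_\psi$ satisfies (H5). It satisfies (H3) and (H7) because $D_\psi(x,y)\ge\frac12\|x-y\|^2$. At a point of $F_i$, the derivative of $\psi$ towards $\Omega$ is $-\infty$. Hence $D_\psi$ is a proximal distance, and Proposition~\ref{hjprop} applies with $u=0$.
\end{proof}

\section{An interior method for bilevel equilibrium problems on any convex set}

From now on, $K\subset S$ is closed and convex and meets $\Omega$. The case $K=S$ is allowed, whereas~\cite{B} requires $K\subset\Omega$. Both $f$ and $h$ vanish on the diagonal, are upper semicontinuous in the first variable, and are convex and lsc in the second. They are monotone, that is, $f(x,w)+f(w,x)\le0$, and likewise for $h$.

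We take $D=\frac12\|x-y\|^2$ and $0<\gamma<1$, and we let $d$ be either $d_\gamma$ or the distance \eqref{dd}. The parameters satisfy $\lambda_k\ge\theta>0$ and $0<\varepsilon_k\to\infty$.

\subsection{Proximal point algorithm}

\begin{alg}\label{alg}
Start from $x^0\in K\cap\Omega$. Given $x^k$, find $x^{k+1}\in K\cap\Omega$ such that, for all $w\in K$,
\begin{equation}\label{step}
\lambda_k(\varepsilon_kf+h)(x^{k+1},w)+\langle\nabla_1d(x^{k+1},x^k),w-x^{k+1}\rangle\ge0 .
\end{equation}
\end{alg}

\begin{lemma}
The point $x^{k+1}$ exists and is unique.
\end{lemma}
\begin{proof}
Write $y=x^k$, $g=\lambda_k(\varepsilon_kf+h)$ and $\Phi(x,w)=g(x,w)+\langle\nabla_1d(x,y),w-x\rangle$. For $R>0$, the set $K_R=\{x\in K:d(x,y)\le R\}$ is a compact convex subset of $\Omega$ containing $y$. On it, $\Phi$ vanishes on the diagonal, is upper semicontinuous in $x$ and is convex in $w$. Ky Fan's inequality~\cite{F} then gives $x\in K_R$ with $\Phi(x,\cdot)\ge0$ on $K_R$.

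Take $w=y$. Since $g(y,\cdot)$ has an affine minorant and $d(x,y)\ge\frac14\|x-y\|^2$, we get
\[
d(x,y)\le\langle\nabla_1d(x,y),x-y\rangle\le-g(y,x)\le a+b\sqrt{d(x,y)},
\]
with $a,b$ independent of $R$. So $d(x,y)<R$ when $R$ is large. Then $x$ is a local minimizer of the convex function $\Phi(x,\cdot)$ on $K$, hence a global one. Uniqueness follows from the monotonicity of $g$ and the strong convexity of $d(\cdot,y)$.
\end{proof}

\subsection{Convergence to a bilevel equilibrium}

We use the geometric hypothesis of~\cite{B}, which goes back to Attouch et al.~\cite{ACP}, with its multiplier made explicit. Let $f_z^*$ be the conjugate of $f(z,\cdot)$, extended by $\infty$ outside $K$.

\begin{description}
\item[$(\mathcal H)$] Problem \eqref{BEP} has a solution. For each solution $z$ there is a normal vector $p$ to $S(f,K)$ at $z$ such that $h(z,w)\ge-\langle p,w-z\rangle$ for all $w\in K$, and
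\[
\sum_kr_k<\infty,\qquad r_k:=\lambda_k\varepsilon_k\Big[f_z^*\Big(\frac{2p}{\varepsilon_k}\Big)-\sigma_{S(f,K)}\Big(\frac{2p}{\varepsilon_k}\Big)\Big]\ge0 .
\]
\end{description}

If $h=0$, we can take $p=0$, and $(\mathcal H)$ only asks that $S(f,K)\ne\emptyset$. Once the distance is available, part (a) below follows by the argument of~\cite{B}.

\begin{theorem}\label{conv}
Let $\{x^k\}$ be generated by Algorithm~\ref{alg}.
\begin{description}
\item[(a)] Under $(\mathcal H)$, the whole sequence converges to a solution of \eqref{BEP}.
\item[(b)] Let $d=d_\gamma$, and suppose that $(\varepsilon_kf+h)(x,w)\le M_k\|x-w\|$ on $K\times K$, with $M_k>0$. Then every slack $\ell$ of $S$ satisfies
\[
\ell(x^{k+1})\ge\min\Big\{\frac{\ell(x^k)}2,\ \frac{(1-\gamma)\,\ell(x^k)^3}{4\lambda_k^2M_k^2}\Big\}.
\]
\end{description}
\end{theorem}
\begin{proof}
Put $v^k=x^{k+1}-x^k$.

(a) By \eqref{step} and (H4), for all $w\in K$,
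\begin{equation}\label{fejer}
\|w-x^{k+1}\|^2+\gamma\|v^k\|^2\le\|w-x^k\|^2+2\lambda_k(\varepsilon_kf+h)(x^{k+1},w).
\end{equation}
Let $z$ be a solution. Monotonicity, $(\mathcal H)$ and $f(z,\cdot)\ge0$ give
\[
2\lambda_k(\varepsilon_kf+h)(x^{k+1},z)\le\lambda_k\varepsilon_k\Big[\Big\langle\frac{2p}{\varepsilon_k},x^{k+1}-z\Big\rangle-f(z,x^{k+1})\Big]\le r_k .
\]
Hence $\|z-x^k\|$ converges and $v^k\to0$. Since $\{x^k\}$ is bounded and $\lambda_k\ge\theta$, inequality \eqref{fejer} now yields
\[
\liminf_k\,(\varepsilon_kf+h)(x^{k+1},w)\ge0,\qquad w\in K .
\]
Let $\bar x$ be a cluster point. Dividing by $\varepsilon_k$ and using the upper semicontinuity of both bifunctions, we get $f(\bar x,w)\ge0$ for all $w\in K$. For $w\in S(f,K)$ we have $f(x^{k+1},w)\le0$, so $h(\bar x,w)\ge0$. Thus $\bar x$ solves \eqref{BEP}. Consequently $\|\bar x-x^k\|$ converges, and its limit is $0$.

(b) Take $w=x^k$ in \eqref{step} and use \eqref{force}. This gives
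\[
(1-\gamma)\frac{(\ell(x^k)-\ell(x^{k+1}))_+^3}{2\ell(x^{k+1})}\le\lambda_kM_k\|v^k\|-\|v^k\|^2\le\frac{\lambda_k^2M_k^2}4 .
\]
If $\ell(x^{k+1})<\ell(x^k)/2$, the numerator is at least $\ell(x^k)^3/8$, and the claim follows.
\end{proof}

\subsubsection*{Consequences for hierarchical organizations}

\begin{itemize}
\item[a)] No convex frontier prevents routinization. There are always costs to change that keep every allocation strictly inside the frontier and, under $(\mathcal H)$, lead to a bilevel equilibrium, which may lie on the frontier itself.
\item[b)] The axioms impose an exact ceiling on resistance to change. Beyond the direct cost $D$, an organization can bear at most the fraction $1-\gamma$ of the least discomfort of acquiring the new capabilities. It can do without any such correction of $D$ only when its frontier is locally polyhedral.
\end{itemize}

\end{document}
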